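# On the Complexity of Wide Samples in Normed Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal H$ be the class of all Borel functions $h:\mathbb R^d\to\{-1,+1\}$, with width measured in an arbitrary norm, scaled to be at most the Euclidean norm. Let $\mu$ be a known log-concave distribution that is a $1$-Lipschitz image of a standard Gaussian, such as the uniform distribution on $[0,1]^d$. We estimate how many functions are needed to reproduce, up to measure $\varepsilon$ and with no loss of width, the labeled points on which any $h\in\mathcal H$ has width at least $\gamma$. For $0<\gamma,\varepsilon\le1$, the logarithm of this number and the sample size needed for learning with width $\gamma$ and excess error $\varepsilon$ are both at most
$$\left(C(D(\delta)+1)/\delta^{12}\right)^{1/\delta^2},\qquad \delta=\varepsilon\gamma/2000 .$$
Here $D$ is the Euclidean metric entropy of the dual unit ball, that is, the complexity of *linear* functions. The dimension enters only through $D$. If the covariance of $\mu$ is at least $a^2I$ and $\varepsilon\le1/16$, both quantities are at least $D(640\gamma/a)-6$. The exponent is of optimal order for the worst norm. The main tool is a dimension-free bound on the Gaussian entropy of a class of functions in terms of the pointwise entropy of their gradients.

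## 1 Overview

Let $\|\cdot\|$ be a norm on the domain $X=\mathbb R^d$ and let $\mathcal H$ consist of all Borel binary functions on $X$. The *width* of $h\in\mathcal H$ at $x$ is
$$\omega_h(x)=h(x)\sup\{a\ge0: h(z)=h(x)\text{ whenever }\|z-x\|\le a\}.$$
A labeled sample is *$\gamma$-wide* for $h$ if $y\,\omega_h(x)\ge\gamma$ for each of its elements $(x,y)$.

For the interval $[0,B]$, [Ratsaby, 2008] bounds the growth function of the sets of wide samples by a polynomial of degree about $B/\gamma$. Learning bounds on the line appear in [Anthony and Ratsaby, 2010]. In metric spaces $B/\gamma$ is replaced by a covering number of the domain [Anthony and Ratsaby, 2014; Gottlieb et al., 2014], which in general is exponential in $d$. The probability that a labeled point is not wide is also known as the adversarial risk. Its minimum over $\mathcal H$ is described by a transport problem [Bhagoji et al., 2019; Pydi and Jog, 2020], and [Jog, 2020] studies its estimation with constants exponential in $d$.

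More is known in high dimension for two particular norms. For the Euclidean norm, Lipschitz functions of a Gaussian vector have $\delta$-entropy $d^{\Theta(1/\delta^2)}$ when $d$ is large [Bizeul and Klartag, 2025], and low-degree polynomials lead to robust learning algorithms [Lange and Vasilyan, 2025; Lange et al., 2026]. For the maximum norm, Lipschitz functions on the cube are close to functions of boundedly many coordinates [Austin, 2016]. The first approach pays for all $d$ variables whatever the norm, and the second depends on coordinates.

The aim of this paper is to find the quantity that governs wide samples for every norm. A linear functional of dual norm one that has margin $\gamma$ on a sample makes that sample $\gamma$-wide. We prove a converse at the level of complexity. Under the Gaussian distribution or the uniform distribution on the cube, *the wide samples of all binary functions are polynomially equivalent in complexity to linear functionals, up to a change of scale, uniformly over all norms and dimensions.* The results concern description length and sample size for a known input distribution. We make no claim about running time.

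The proof embeds Lipschitz functions into functions on a discrete cube whose dimension depends only on the accuracy and on the entropy of the gradients. The random substitution, and the preliminary passage to multilinear functions, are close to those of [Ghazi et al., 2018], who preserve the correlation of a fixed pair of polynomials. The new point is that the pair may be chosen after the substitution is seen, so that arbitrarily large classes can be counted. Covering the set of gradients is an idea used for a different purpose in [Chatterjee and Dembo, 2016]. To return from Lipschitz functions to wide samples without losing width, we combine the transport description above with displacement convexity [McCann, 1997].

## 2 Introduction

We write $|\cdot|$ for the Euclidean norm and scale the given norm so that $\|x\|\le|x|$. The letters $c,C$ denote positive absolute constants, and logarithms are natural.

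For $h\in\mathcal H$ let
$$W_\gamma(h)=\{(x,y): y\,\omega_h(x)\ge\gamma\}=(U\times\{+1\})\cup(V\times\{-1\}).$$
The sets $U,V$ are closed and *$2\gamma$-separated*, meaning that $\|x-x'\|\ge2\gamma$ for $x\in U$, $x'\in V$. Conversely, every $2\gamma$-separated pair is contained in the pair of some $h$: take $h=+1$ exactly at the points whose distance from $U$ is less than $\gamma$.

The $\gamma$-wide labeled samples of length $\ell$ form the *hyperset* $A_{\gamma,h}=W_\gamma(h)^\ell$. Counting exact traces is uninformative in high dimension. For example, in the maximum norm with $\gamma<1/4$, random points of $[0,1]^d$ are likely to be pairwise $2\gamma$ apart until there are exponentially many of them, and then every labeling is wide. We therefore count up to a small measure, as in learning with a fixed distribution [Benedek and Itai, 1991].

Let $\mu$ be a probability measure on $X$ and let $\bar\mu$ be its product with counting measure on $\{-1,+1\}$. Define $\Gamma_\mu(\gamma,\varepsilon)$ as the least cardinality of a family $\mathcal G\subset\mathcal H$ such that for every $h\in\mathcal H$ some $g\in\mathcal G$ satisfies
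$$\bar\mu\big(W_\gamma(h)\setminus W_\gamma(g)\big)\le\varepsilon .$$
The same width is required of $g$ and $h$. For every distribution $P$ of labeled points with marginal $\mu$, this gives $P^\ell(A_{\gamma,h}\setminus A_{\gamma,g})\le\ell\varepsilon$.

Put $\operatorname{er}_P(h)=1-P(W_\gamma(h))$. Let $m_\mu(\gamma,\varepsilon)$ be the least $m$ for which some learner, given $m$ independent examples, returns $\hat h$ with
$$\mathbb E\operatorname{er}_P(\hat h)\le\inf_{h\in\mathcal H}\operatorname{er}_P(h)+\varepsilon$$
for every $P$ with marginal $\mu$. Nothing is assumed about the labels. Minimizing the empirical error over $\mathcal G$ and applying Hoeffding's maximal inequality gives
$$m_\mu(\gamma,2\varepsilon)\le\left\lceil2\varepsilon^{-2}\log\big(2\Gamma_\mu(\gamma,\varepsilon)\big)\right\rceil. \tag{1}$$

For a subset $\mathcal F$ of a Hilbert space, $N(\mathcal F,\delta)$ is the least number of closed balls of radius $\delta$ that cover it. The dual unit ball $B_*=\{v:\langle v,x\rangle\le\|x\|\text{ for all }x\}$ lies in the Euclidean unit ball. We define the *linear entropy* of the norm by
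$$D(\delta)=\log N(B_*,\delta).$$

Finally, $\mu$ is a *contracted Gaussian* if it is the image of a standard Gaussian measure, of any dimension, under a map that is $1$-Lipschitz for the Euclidean norms. The uniform measure on $[0,1]^d$ is one: apply the normal distribution function to each coordinate. By [Caffarelli, 2000], so is every probability measure with a log-concave density relative to the standard Gaussian.

## 3 Main result

**Theorem 1.** *Let $\|\cdot\|\le|\cdot|$ be any norm on $\mathbb R^d$, let $\mu$ have a log-concave density, and let $0<\gamma,\varepsilon\le1$.*

*(i) If $\mu$ is a contracted Gaussian, then with $\delta=\varepsilon\gamma/2000$,*
$$\max\{\log\Gamma_\mu(\gamma,\varepsilon),\,m_\mu(\gamma,\varepsilon)\}\le\left(\frac{C(D(\delta)+1)}{\delta^{12}}\right)^{1/\delta^2}.$$

*(ii) If the covariance of $\mu$ is at least $a^2I$, $a>0$, and $\varepsilon\le1/16$, then*
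$$\min\{\log\Gamma_\mu(\gamma,\varepsilon),\,m_\mu(\gamma,\varepsilon)\}\ge D(640\gamma/a)-6 .$$

*(iii) Let $\mu$ be uniform on $[0,1]^d$ and let $\|x\|=(|x_1|+|(x_2,\dots,x_d)|)/\sqrt2$. If $\gamma\le1/12$ and $\varepsilon\le1/33$, then for every integer $1\le k\le\min\{d-1,\,10^{-8}(\varepsilon\gamma)^{-2}\}$,*
$$m_\mu(\gamma,\varepsilon)>\frac1{32}\binom{d-1}{k}.$$

**Remark 1.** Take any sequence of normed spaces, with the standard Gaussian measure or the uniform measure on the cube, and any numbers $n_d\ge2$. By (i) and (ii), the sample size is $n_d^{O(1)}$ for all fixed $\gamma,\varepsilon$ if and only if $D(\delta)$ is $n_d^{O(1)}$ for all fixed $\delta$. Since $D(\delta)\le d\log(3/\delta)$ for $\delta\le1$, part (iii) shows that the exponent in (i) cannot be lowered by more than a constant factor for all norms at once.

**Remark 2.** Let $\|x\|=\max_{i\le n}|\langle v_i,x\rangle|$, where the $v_i$ are any spanning unit vectors, with no orthogonality assumed. Maurey's sampling argument gives $D(\delta)\le\lceil\delta^{-2}\rceil\log(2n)$. Thus, for fixed $\gamma,\varepsilon$ and $\mu$ as in (i), a number of examples polylogarithmic in $n$ suffices to compete with all binary functions. For $\ell_p$ with fixed $p>2$, discarding small coordinates gives $D(\delta)=O_{p,\delta}(\log 2d)$, and the sample size is polylogarithmic in $d$.

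Part (i) rests on the following statement, in which the norm $\|\cdot\|$ plays no role.

**Theorem 2.** *Let $\nu$ be the standard Gaussian measure in any dimension and let $0<\delta\le1$. Let $\tau_1,\dots,\tau_L$ be measurable vector fields with $\int\max_l|\tau_l|^2d\nu\le1$. Suppose that every $f$ in a class $\mathcal F\subset W^{1,2}(\nu)$ satisfies*
$$\int f^2d\nu\le4,\qquad\int|\nabla f|^2d\nu\le1,\qquad\int\min_l|\nabla f(x)-\tau_l(x)|^2\,d\nu(x)\le\delta^2 .$$
*Then, in $L^2(\nu)$,*
$$\log N(\mathcal F,20\delta)\le\left(\frac{C(\log L+1)}{\delta^{12}}\right)^{1/\delta^2}.$$

The minimum is inside the integral, so a function may follow a different field at each point.

The proofs use some standard Gaussian facts. We write $\|\cdot\|_2$ for root mean square norms, and $f=\sum_jf_j$ for the Hermite expansion, so that $\|\nabla f\|_2^2=\sum_jj\|f_j\|_2^2$. The Ornstein–Uhlenbeck operator
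$$Q_tf(x)=\mathbb E f\big(e^{-t}x+\sqrt{1-e^{-2t}}\,Z\big),\qquad Z\sim\nu,$$
multiplies $f_j$ by $e^{-jt}$ and satisfies $\nabla Q_tf=e^{-t}Q_t\nabla f$. By hypercontractivity, a Gaussian polynomial $p$ of degree at most $k$ has $\mathbb Ep^4\le9^k\|p\|_2^4$.

***Proof of Theorem 2:*** In this proof $d$ is the dimension of $\nu$. Put
$$t=\delta^2,\qquad M=\lceil\delta^{-6}\rceil,\qquad q=\lceil\delta^{-2}\rceil,\qquad k=\lfloor\delta^{-2}\rfloor .$$
Let $\xi=(\xi_1,\dots,\xi_M)$ consist of independent vectors of law $\nu$. Then $\bar\xi=M^{-1/2}\sum_i\xi_i$ also has law $\nu$. Let $\Pi$ be the orthogonal projection in $L^2(\nu^M)$ onto the functions that are affine in each $\xi_i$ separately. Let $\Pi_i$ be the projection onto those among them that do not depend on $\xi_i$.

**Procedure A:** *Given $f\in\mathcal F$, form $F=\Pi[(Q_tf)(\bar\xi)]$ and the vector fields $v_i^f=\sqrt M\,\nabla_{\xi_i}F$, $1\le i\le M$.*

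Note that $v_i^f$ does not depend on $\xi_i$. Let $Z=(Z_1,\dots,Z_q)$ be further independent vectors of law $\nu$.

**Claim 1.** *We have $\|f(\bar\xi)-F\|_2\le2\delta$ and $\|v^f_i\|_2\le1$. There is a set $\Sigma=\Sigma(\xi,Z)$ of at most $L^q$ vectors, not depending on $f$ or $i$, such that*
$$\mathbb E\max_{s\in\Sigma}|s|^2\le1,\qquad\mathbb E\min_{s\in\Sigma}|v_i^f(\xi)-s|^2\le9\delta^2 .$$

*Proof:* A function $w$ of Hermite degree exactly $j$ corresponds to a symmetric tensor $A$ of order $j$. The function $w(\bar\xi)$ corresponds to the tensor whose $M^j$ blocks, indexed by $(i_1,\dots,i_j)$, all equal $M^{-j/2}A$. The projection $\Pi$ keeps the blocks with distinct indices, and $\Pi_i$ keeps those with distinct indices different from $i$. In either case the fraction of blocks removed is at most $(\binom j2+j)/M\le j^2/M$. Hence, for any scalar or vector valued $w\in L^2(\nu)$ and $\Pi'\in\{\Pi,\Pi_i\}$,
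$$\|w(\bar\xi)-\Pi'[w(\bar\xi)]\|_2^2\le\frac1M\sum_jj^2\|w_j\|_2^2. \tag{2}$$

Since $(1-e^{-jt})^2\le jt$, we have $\|f-Q_tf\|_2\le\delta$. For $w=Q_tf$ the right side of (2) is at most $1/(Mt)\le\delta^2$. This proves the first estimate.

The slope of the affine projection in $\xi_i$ is the average over $\xi_i$ of the gradient. Therefore $v_i^f=\Pi_i[(\nabla Q_tf)(\bar\xi)]$, and $\|v_i^f\|_2\le1$. Applying (2) to $w=e^{-t}Q_t\nabla f$ gives
$$\|v_i^f-(\nabla Q_tf)(\bar\xi)\|_2^2\le\frac1{Mt^2}\le\delta^2 .$$

Let $Y_j=e^{-t}\bar\xi+\sqrt{1-e^{-2t}}Z_j$, which has law $\nu$, and put
$$\Sigma=\Big\{\frac{e^{-t}}q\sum_{j=1}^q\tau_{l_j}(Y_j):1\le l_1,\dots,l_q\le L\Big\}.$$
The bound on $\max_{s\in\Sigma}|s|$ follows from the triangle inequality. Given $\xi$, the vector $e^{-t}q^{-1}\sum_j\nabla f(Y_j)$ is an average of independent terms with mean $(\nabla Q_tf)(\bar\xi)$. Its overall root mean square error is therefore at most $q^{-1/2}\le\delta$. Replacing each $\nabla f(Y_j)$ by the nearest $\tau_l(Y_j)$ costs at most another $\delta$. The three errors add up to $3\delta$. $\square$

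We next pass to a discrete cube whose dimension does not depend on $d$. Let $n=\lceil C(q\log L+1)\delta^{-4}\rceil$ with $C$ large.

**Procedure R:** *Draw independent $d\times n$ matrices $R=(R_1,\dots,R_M)$ with independent centered normal entries of variance $1/n$. Map $F$ to the function*
$$F^R(\theta)=F(R_1\theta_1,\dots,R_M\theta_M),\qquad\theta=(\theta_1,\dots,\theta_M)\in\{-1,+1\}^{Mn}.$$

The cube carries the uniform measure. For each fixed $\theta$, the vector $(R_i\theta_i)_i$ has the same law as $\xi$.

**Claim 2.** *Let $f,f'$ be random members of a finite subset of $\mathcal F$, with images $F,F'$ under Procedure A. Suppose that each of $f,f'$, taken by itself, is independent of $R$. The pair $(f,f')$ may depend on $R$ in any way. Then*
$$\left|\mathbb E\|F^R-F'^R\|_2^2-\mathbb E\|F-F'\|_2^2\right|\le40\delta^2 .$$

*Proof:* We replace one argument at a time, as in Lindeberg's method. Take $\xi,\theta,Z$ independent of each other and of $(f,f',R)$, and let
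$$\zeta^{i}=(R_1\theta_1,\dots,R_i\theta_i,\xi_{i+1},\dots,\xi_M),\qquad E_i=\mathbb E\big(F(\zeta^i)-F'(\zeta^i)\big)^2 .$$
We must bound $|E_M-E_0|$. Fix $i$ and write
$$v=v_i^f(\zeta^{i-1}),\qquad v'=v_i^{f'}(\zeta^{i-1}),\qquad\Sigma=\Sigma(\zeta^{i-1},Z),\qquad B(x,y)=\langle x,(R_iR_i^{\mathsf T}-I)y\rangle .$$
In its $i$th argument, $F-F'$ is affine with slope $M^{-1/2}(v-v')$. Averaging over $\xi_i$ and $\theta_i$, which are centered with identity covariance, gives
$$E_i-E_{i-1}=\frac1M\,\mathbb E\,B(v-v',v-v'). \tag{3}$$

The matrix $R_i$ is independent of $(v,\Sigma)$. It is also independent of $(v',\Sigma)$. In particular $\mathbb EB(v,v)=\mathbb EB(v',v')=0$, and only the mixed term remains.

Write $v=s+e$ and $v'=s'+e'$, where $s,s'$ are nearest points of $\Sigma$, with ties broken by a fixed rule. The vector $\zeta^{i-1}$ has the law of $\xi$ and is independent of $f$, and likewise of $f'$. So Claim 1 gives $\|v\|_2\le1$ and $\|e\|_2,\|e'\|_2\le3\delta$. Now
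$$B(v,v')=B(v,s')+B(s,e')+B(e,e'). \tag{4}$$

For fixed $x,y$, the variable $B(x,y)$ is an average of $n$ independent centered variables of subexponential norm at most $C|x||y|$. By Bernstein's inequality and the choice of $n$, for fixed $x$ and $\Sigma$,
$$\mathbb E\max_{y\in\Sigma}|B(x,y)|\le C\sqrt{\frac{\log(2L^q)}n}\;|x|\max_{y\in\Sigma}|y|\le\frac{\delta^2}2|x|\max_{y\in\Sigma}|y| .$$
Apply this conditionally on $(v,\Sigma)$, and then conditionally on $(e',\Sigma)$. By the Cauchy–Schwarz inequality, the first two terms of (4) have expected absolute values at most $\delta^2/2$ and $3\delta^3/2$.

Each of $e,e'$ is by itself independent of $R_i$, so
$$\mathbb E|B(e,e')|\le\|R_i^{\mathsf T}e\|_2\|R_i^{\mathsf T}e'\|_2+\|e\|_2\|e'\|_2=2\|e\|_2\|e'\|_2\le18\delta^2 .$$
Thus $|\mathbb EB(v,v')|\le20\delta^2$. Summing (3) over $i$ proves the claim. $\square$

We now count. Let $p$ be the part of $F$ of Hermite degree at most $k$. Then
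$$\|F-p\|_2^2\le\sum_{j>k}\|f_j\|_2^2\le\frac1{k+1}\le\delta^2,$$
and so $\mathbb E\|F^R-p^R\|_2^2\le\delta^2$. The function $p^R$ lies in the space of polynomials of degree at most $k$ on the cube, whose dimension is
$$K=\sum_{j=0}^k\binom{Mn}j\le(Mn+1)^k .$$
Moreover $\mathbb E\|p^R\|_2^4\le\mathbb Ep(\xi)^4\le16\cdot9^k$. With $\Lambda=4\cdot3^k/\delta$ this gives $\mathbb E(\|p^R\|_2-\Lambda)_+^2\le\delta^2$.

Fix a $\delta$-net of the ball of radius $\Lambda$ in this space, with at most $(3\Lambda/\delta)^K$ elements. Let the *code* $\kappa(f,R)$ be an element of the net nearest to $p^R$. For every fixed $f$,
$$\mathbb E\|F^R-\kappa(f,R)\|_2^2\le9\delta^2. \tag{5}$$

Let $\mathcal F_0\subset\mathcal F$ be finite, with pairwise distances greater than $20\delta$. Draw $f$ uniformly from $\mathcal F_0$, independently of $R$. Then draw $f'$ uniformly among the members of $\mathcal F_0$ that have the same code as $f$. Given $R$, the function $f'$ is again uniform on $\mathcal F_0$, so Claim 2 applies.

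By (5), $\mathbb E\|F^R-F'^R\|_2^2\le36\delta^2$. Claims 1 and 2 then give
$$\big(\mathbb E\|f-f'\|_2^2\big)^{1/2}\le(\sqrt{76}+4)\delta<13\delta .$$
Hence $\Pr(f=f')\ge1-(13/20)^2>1/2$. On the other hand, given $R$, the probability that $f=f'$ equals the number of codes in use divided by $|\mathcal F_0|$. Therefore
$$\log|\mathcal F_0|\le\log2+K\log(3\Lambda/\delta)\le C\delta^{-2}(Mn+1)^k .$$
A maximal such $\mathcal F_0$ is a $20\delta$-net. Since $Mn\le C(\log L+1)\delta^{-12}$, the theorem follows. $\square$

***Proof of Theorem 1:*** Let $\mathcal L\subset L^2(\mu)$ be the class of functions that are $1$-Lipschitz for $\|\cdot\|$ and have $L^2(\mu)$ norm at most $2$.

**Claim 3.** *If $\mu$ is a contracted Gaussian and $0<\delta\le1$, then*
$$\log N(\mathcal L,21\delta)\le\big(C(D(\delta)+1)/\delta^{12}\big)^{1/\delta^2}.$$

*Proof:* Let $\mu$ be the image of $\nu$ under the $1$-Lipschitz map $G$, whose Jacobian matrix $J$ exists almost everywhere. By mollifying and multiplying by a constant slightly below one, we see that smooth functions are dense in $\mathcal L$. Their gradients lie in $B_*$.

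Let $w_1,\dots,w_L$ be a smallest $\delta$-net of $B_*$. By convexity it can be taken inside $B_*$. Since $\nabla(f\circ G)(z)=J(z)^{\mathsf T}\nabla f(G(z))$ and $J(z)$ is a contraction, Theorem 2 applies to the functions $f\circ G$ with the fields $\tau_l(z)=J(z)^{\mathsf T}w_l$. $\square$

Thresholding a net of $\mathcal L$ would lose some width. Log-concavity lets us avoid this, through the next claim. It is a form of displacement convexity for general costs [McCann, 1997; Cordero-Erausquin et al., 2004].

**Claim 4.** *Let $\mu$ have a log-concave density. Let $a\mu$ and $b\mu$, with bounded Borel functions $a,b\ge0$, be compactly supported measures of mass $p$ that have a coupling supported on $\{\|y-x\|\le r_1\}$. Let $r_2>r_1$ and $\eta>0$. Then there are a Borel set $E$ with $\int_Ea\,d\mu\ge p-\eta$ and a map $T$ on $E$ with $\|Tx-x\|\le r_2$ such that, for $0<t<1$, the map $T_tx=(1-t)x+tTx$ is injective and sends $a\mu|_E$ to a measure whose $\mu$-density at $T_tx$ is at most $a(x)^{1-t}b(Tx)^t$.*

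*Proof:* Choose a smooth convex $\chi\ge0$ that vanishes for $\|w\|\le r_1$ and is at least $1$ for $\|w\|\ge r_2$. Transport $a\mu$ to $b\mu$ optimally for the cost $\Psi(y-x)$, where $\Psi(w)=|w|^2+\lambda\chi(w)$. The cost of the given coupling does not depend on $\lambda$. So for large $\lambda$ the optimal coupling moves mass at most $\eta$ farther than $r_2$.

We use the theorem of [Gangbo and McCann, 1996] for smooth strictly convex costs and compactly supported, absolutely continuous measures. It says that the optimal coupling is given by a map $T$, injective on a set of full $a\mu$-measure. It also gives a locally semiconvex potential $\psi$ such that $z\mapsto\psi(z)+\Psi(Tx-z)$ is minimal at $z=x$, for $a\mu$-almost every $x$.

By Alexandrov's theorem, at almost every such $x$ we have $\nabla\psi(x)=\nabla\Psi(Tx-x)$, and $T$ has derivative
$$T'(x)=H^{-1}\big(H+\nabla^2\psi(x)\big),\qquad H=\nabla^2\Psi(Tx-x).$$
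Here $H$ is positive definite, and $H+\nabla^2\psi(x)$ is positive semidefinite by minimality. Thus the eigenvalues of $T'$ are nonnegative, and $\det T_t'\ge(\det T')^t$.

Suppose that $T_tx=T_tx'$, and put $w=Tx-x$ and $w'=Tx'-x'$. Adding the minimality inequalities for $x$ and $x'$ gives
$$\Psi(w)+\Psi(w')\le\Psi((1-t)w+tw')+\Psi((1-t)w'+tw).$$
Strict convexity forces $w=w'$, and so $x=x'$.

Let $\varphi$ be the density of $\mu$. The area formula gives $(a\varphi)(x)=(b\varphi)(Tx)\det T'(x)$ almost everywhere for $a\mu$. The Lebesgue density of the image under $T_t$, at $T_tx$, is therefore
$$\frac{(a\varphi)(x)}{\det T_t'(x)}\le(a\varphi)(x)^{1-t}(b\varphi)(Tx)^t\le a(x)^{1-t}b(Tx)^t\varphi(T_tx).$$
Take for $E$ the points at which all of the above holds and $\|Tx-x\|\le r_2$. $\square$

**Claim 5.** *If $\mu$ has a log-concave density, then $\Gamma_\mu(\gamma,\varepsilon)\le N(\mathcal L,\varepsilon\gamma/25)$.*

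*Proof:* Put $r=2\gamma$ and $\alpha=\varepsilon\gamma/25$. For a closed $r$-separated pair $(U,V)$ let $f_U=\min\{r,\operatorname{dist}(\cdot,U)\}$. This function belongs to $\mathcal L$, vanishes on $U$ and equals $r$ on $V$.

Fix a Borel function $g\in L^2(\mu)$ and let $\mathcal C$ be the class of such pairs with $\|f_U-g\|_2\le\alpha$. It suffices to find one $r$-separated pair $(U^*,V^*)$ whose *loss*
$$\mu(U\setminus U^*)+\mu(V\setminus V^*)$$
is at most $\varepsilon$ for every $(U,V)\in\mathcal C$.

Let $\eta>0$ be small. Partition a cube $\Omega$ with $\mu(\Omega)\ge1-\eta$ into finitely many Borel cells of diameter at most $\eta r$. Call an $r$-separated pair of unions of cells a *cell pair*. We first show that, against any finitely supported distribution on $\mathcal C$, some cell pair has expected loss inside $\Omega$ at most
$$24\alpha/r+19\eta. \tag{6}$$

For this distribution put
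$$u(x)=\Pr(x\in U),\qquad v(x)=\Pr(x\in V),\qquad\sigma(z)^2=\mathbb E(f_U(z)-g(z))^2 .$$
Then $\int\sigma\,d\mu\le\alpha$. Form a bipartite graph on two copies of the cells, with weights given by $u\mu$ on the left and $v\mu$ on the right. Join two cells if they contain points at distance less than $r$. Cell pairs are exactly the complements of vertex covers. So the least expected loss $p$ is the least weight of a vertex cover.

By the max-flow min-cut theorem, there is a flow of value $p$ along the edges that respects the vertex weights. Spread the flow on each edge according to the normalized restrictions of $u\mu$ and $v\mu$ to its two cells. This gives a coupling of measures $a\mu$ and $b\mu$ of mass $p$, with $a\le u$ and $b\le v$, supported on $\{\|y-x\|\le(1+2\eta)r\}$. Apply Claim 4 with $r_2=(1+3\eta)r$.

Let $x\in E$ and $z=T_tx$. If $x\in U$, then $f_U(z)\le tr_2$. If $Tx\in V$, then $f_U(z)\ge r-(1-t)r_2=tr_2-3\eta r$. Use the first implication when $g(z)\ge tr_2$ and the second otherwise. Chebyshev's inequality gives
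$$\min\{u(x),v(Tx)\}\le\Phi_t(z):=\min\left\{1,\frac{\sigma(z)^2}{(|tr_2-g(z)|-3\eta r)_+^2}\right\},$$
where $\Phi_t(z)=1$ if the denominator vanishes.

Split $E$ into $E_1=\{x\in E:u(x)\le v(Tx)\}$ and its complement $E_2$. On $E_1$ with $0<t<1/3$, and on $E_2$ with $2/3<t<1$, we have
$$a(x)^{1-t}b(Tx)^t\le\Phi_t(T_tx)^{2/3}.$$
By Claim 4, the $a\mu$-measure of each part is at most $\int\Phi_t^{2/3}d\mu$ for every $t$ in its range. We integrate over $t$, using $\int_0^\infty\min\{1,(\sigma/s)^{4/3}\}\,ds=4\sigma$, and obtain
$$\frac{p-\eta}3\le\int\!\!\int_0^1\Phi_t(z)^{2/3}\,dt\,d\mu(z)\le\frac1r\int(6\eta r+8\sigma)\,d\mu\le6\eta+\frac{8\alpha}r .$$
This proves (6).

There are finitely many cell pairs. By the minimax theorem and compactness of the simplex, there is a random cell pair whose expected loss inside $\Omega$ is at most (6) against every member of $\mathcal C$. Let $U^*$ be the union of the cells that belong to its first set with probability greater than $1/2$. Define $V^*$ in the same way from its second set.

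A cell of $U^*$ and a cell of $V^*$ occur together with positive probability, so $(U^*,V^*)$ is $r$-separated. The rounding at most doubles the loss, and the loss outside $\Omega$ is at most $\eta$. The total is at most $48\alpha/r+39\eta=24\varepsilon/25+39\eta$, which is below $\varepsilon$ for small $\eta$. $\square$

*Part (i).* With $\delta=\varepsilon\gamma/2000$, Claim 5 gives $\Gamma_\mu(\gamma,\varepsilon)\le\Gamma_\mu(\gamma,\varepsilon/2)\le N(\mathcal L,40\delta)$. Claim 3 and (1) give both bounds, after enlarging $C$.

*Part (ii).* Choose $\mathcal V\subset B_*$ with pairwise Euclidean distances greater than $640\gamma/a$ and with $\log|\mathcal V|\ge D(640\gamma/a)$. Put $e_v(x)=\exp(i\langle v,x\rangle/(10\gamma))$.

For distinct $v,v'\in\mathcal V$, the variable $\langle v-v',x\rangle/(10\gamma)$ is log-concave under $\mu$, with standard deviation at least $64$. A log-concave density on the line is unimodal and is bounded by the reciprocal of its standard deviation. This density therefore has total variation at most $1/32$, and integration by parts gives $|\int e_v\overline{e_{v'}}\,d\mu|\le1/32$.

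Suppose that a binary function $g$ has $|\int ge_v\,d\mu|\ge1/4$ for $n$ values of $v$. Summing these $e_v$ with suitable unimodular coefficients and applying the Cauchy–Schwarz inequality gives $n^2/16\le n+n^2/32$. Thus $n\le32$.

Let $s_v(x)=\sin(\langle v,x\rangle/(10\gamma)+\phi_v)$ and $h_v=\operatorname{sgn}s_v$, with $\operatorname{sgn}0=-1$. Let $P_v$ have marginal $\mu$ and labels given by $h_v$. The function $h_v$ has width at least $\gamma$ in absolute value unless the argument of the sine is within $1/10$ of $\pi\mathbb Z$. By averaging over the phase, we can choose $\phi_v$ so that
$$\int|s_v|\,d\mu-2\operatorname{er}_{P_v}(h_v)\ge\frac{2-0.4}\pi>\frac12 .$$

Say that $g$ *serves* $v$ if $\operatorname{er}_{P_v}(g)\le\operatorname{er}_{P_v}(h_v)+1/8$. In that case
$$\Big|\int ge_v\,d\mu\Big|\ge\int gs_v\,d\mu\ge\int|s_v|\,d\mu-2\operatorname{er}_{P_v}(g)\ge\frac14 .$$
So one function serves at most $32$ vectors, and $\Gamma_\mu(\gamma,\varepsilon)\ge|\mathcal V|/32$.

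A learner with expected excess error at most $1/16$ serves each $v$, when run on $P_v$, with probability at least $1/2$. Once its randomness and the $m$ unlabeled points are fixed, it has at most $2^m$ possible outputs. Hence $32\cdot2^m\ge|\mathcal V|/2$, and (ii) follows.

*Part (iii).* Write $x=(s,z)$ with $z\in\mathbb R^{d-1}$, and put
$$r=2\sqrt2\,\gamma\le\tfrac14,\qquad\beta=33\varepsilon r\le r,\qquad q=\lfloor1/(4r)\rfloor\ge1/(8r).$$
A pair is $2\gamma$-separated when $|s-s'|+|z-z'|\ge r$ between its two sets.

Remove from $[0,1]$ the *gaps* $(t_i,t_i+r+\beta)$, where $t_i=(4i-3)r$ and $1\le i\le q$. Call the remaining intervals *blocks*, and let $b$ be their total length. The two intervals of length $\beta$ at the ends of a gap are its *strips*.

Given a binary function $\xi$ on $\mathbb R^{d-1}$, define $P_\xi$ by labeling $(s,z)$ as follows:

- successive blocks have the constant labels $+1,-1,+1,\dots$;
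- on the strips the label is $\xi(z)$;
- in the rest of each gap the label is a fair coin.

Let $P_0$ be the distribution with fair coins on the strips as well.

For $h\in\mathcal H$ with pair $(U,V)$, let $\psi_h(z)\in[-1,1]$ be the average of $(\mathbb I_U-\mathbb I_V)(s,z)$ over $s$ in the strips. With integrals in $z$ taken over $[0,1]^{d-1}$, we claim that
$$P_\xi(W_\gamma(h))=P_0(W_\gamma(h))+q\beta\int\xi\psi_h\,dz\le b+q\beta\Big(\frac12+\int\xi\psi_h\,dz\Big). \tag{7}$$

The equality is immediate. For the inequality, fix $z$ and consider the disjoint windows $(t_i-r,t_i+2r+\beta)$. Suppose that the block on the left is positive, the other case being symmetric. Match the positive label at $s$ with the negative label at $s+r$, for $t_i-r<s<t_i+r+\beta$. This accounts for all the mass of $P_0$ in the window.

The set of $s$ with both $(s,z)\in U$ and $(s+r,z)\in V$ is null, because two such values of $s$ must differ by at least $2r$. So almost every matched pair contributes at most the larger of its two label probabilities. This is $1/2$ on $(t_i,t_i+\beta)$ and $1$ elsewhere. The window therefore contributes at most $2r+\beta/2$, and $2r$ is the length of its intersection with the blocks. This proves (7).

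Conversely, suppose that $A\subset\{\xi=1\}$ and $A'\subset\{\xi=-1\}$ are subsets of $[0,1]^{d-1}$ at Euclidean distance at least $\beta$. Let $U$ consist of the positive blocks, together with their adjacent strips over $z\in A$. Define $V$ in the same way from the negative blocks and $A'$. This pair is $2\gamma$-separated, so
$$\sup_hP_\xi(W_\gamma(h))\ge b+q\beta\operatorname{vol}(A\cup A'). \tag{8}$$

We now choose $\xi$ at random. Let $L=\binom{d-1}k$. For a set $S$ of $k$ coordinates write $z_S=\sum_{j\in S}z_j$, and let
$$e(z)=L^{-1/2}(\cos2\pi z_S,\ \sin2\pi z_S)_{|S|=k}\in\mathbb R^{2L}.$$
Then $|e(z)|=1$ and $\int ee^{\mathsf T}dz=I/(2L)$. Put $\xi(z)=\operatorname{sgn}\langle\zeta,e(z)\rangle$, where $\zeta$ is a standard Gaussian vector.

The function $\tilde\xi(z)=\mathbb E_Z\,\xi(z+\beta Z)$, with $Z$ standard Gaussian, is $1/\beta$-Lipschitz. So (8) applies to $A=\{\xi=1,\ \tilde\xi\ge1/2\}$ and $A'=\{\xi=-1,\ \tilde\xi\le-1/2\}$. A random hyperplane through the origin separates two unit vectors with probability at most half their distance. Hence
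$$\mathbb E\big(1-\xi(z)\tilde\xi(z)\big)\le\mathbb E|e(z)-e(z+\beta Z)|\le2\pi\beta\sqrt k\le\frac1{16},$$
where the last step uses the bound on $k$. By Markov's inequality, $\mathbb E\operatorname{vol}(A\cup A')\ge7/8$.

Consider a learner with $m\le L/32$ examples, and reveal to it the values $\langle\zeta,e(z_j)\rangle$ at its sample points. Let $\rho(z)$ be the length of the projection of $e(z)$ onto the span of the $e(z_j)$. Then $\int\rho^2dz\le m/(2L)$. Given the sample points, the best predictor of $\xi(z)$ is the sign of the conditional mean of $\langle\zeta,e(z)\rangle$. Its correlation with $\xi(z)$ is $(2/\pi)\arcsin\rho(z)\le\rho(z)$. Therefore
$$\mathbb E\int\xi\psi_{\hat h}\,dz\le\sqrt{m/(2L)}\le\frac18 .$$
By (7) and (8), the expected excess error, averaged over $\xi$, is at least
$$q\beta\left(\frac78-\frac12-\frac18\right)\ge\frac\beta{32r}>\varepsilon .$$
This proves (iii) and completes the proof of the theorem. $\square$

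**Remark 3.** In part (i), log-concavity is used only to keep the width exactly. Let $\mu$ be any contracted Gaussian and let $0<\gamma'<\gamma\le1$. Claim 3 bounds the size of a $42\delta$-net inside $\mathcal L$. If a member $g$ of this net is within $42\delta$ of $f_U$, then $\operatorname{sgn}(\gamma-g)$ is $\gamma'$-wide on $(U,V)$ outside a set of measure $(42\delta)^2/(\gamma-\gamma')^2$. So the covering bound of (i) holds with $\delta=(\gamma-\gamma')\sqrt\varepsilon/42$ when the covering functions need only have width $\gamma'$.
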